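# When One Analog Neuron Can Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Šíma's main theorem on counting with analog neurons states that no binary-state neural network with one extra analog unit (1ANN) and real weights recognizes $\{0^n1^n \mid n\ge 1\}$. We show that this statement is false, and we give a short proof of the corrected one. The published argument infers incorrectly that the self-loop weight $w$ of the analog unit satisfies $|w|<1$, and then treats only that case. We prove the theorem for $|w|<1$, with arbitrary real weights and no time bounds, by comparing two expansions of one analog value. The condition on $w$ is exact. For $w=\pm1$, an explicit network of 13 neurons recognizes the language online. For each $w$ with $|w|>1$, every binary language is recognized offline by some 1ANN.

**Keywords:** Recurrent neural network · Analog state · Counting · Piecewise affine map · Irrational rotation.

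## 1 Introduction

What a recurrent neural network can compute depends on the numbers it may use. Binary-state networks are finite automata [6]. Saturated-linear networks simulate Turing machines if their weights are rational [8], and they accept arbitrary languages if their weights are real [7]. To study the range between finite automata and Turing machines, Šíma considered binary-state networks with $\alpha$ extra analog neurons ($\alpha$ANNs).

The main result of his paper [9, Theorem 1] asserts that no 1ANN with real weights recognizes
$$L_\#=\{0^n1^n\mid n\ge1\},$$
even offline, that is, with unlimited time for each input symbol. The assertion reappears in the journal version [10] and is the basis of a lower bound for all non-regular deterministic context-free languages [11]. We know of no independent proof and of no earlier correction.

**The theorem cannot be proved as stated, because it is false.** Theorem 2 below is an explicit counterexample, which can be checked independently of Section 3. The error is in the first paragraph of the proof in [9]. There the analog state is expanded in powers of the self-loop weight $w=1/\beta$, and $|\beta|>1$ is deduced from the fact that this state stays in $(0,1)$. However, the terms of the expansion may cancel: the binary neurons can keep the state bounded even when $|w|\ge1$. The rest of that proof assumes $|w|<1$.

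In this paper, we prove the lower bound for all networks with $|w|<1$ and show that it fails for every other $w$. Together, Theorems 1–3 give the following statement.

> *A 1ANN with real weights and self-loop weight $w$ that recognizes $L_\#$ offline exists if and only if $|w|\ge1$.*

The argument in [9] repeatedly prunes a convergent subsequence and then runs an induction on nested intervals, with cases for monotonicity, parity and signs. We keep only its starting point, namely that a long run of zeros eventually avoids saturation, so that the analog value is a polynomial in $w$. We then show that the same value is a polynomial in $1/w$. For rational weights, this takes one lemma, and comparing denominators ends the proof. Real weights need two more short lemmas.

All three lemmas are proved in full, but their ideas have precedents. Lemma 1 adapts the endpoint counting familiar from return maps of interval exchanges (cf. [3]). Lemma 2 is the known fact that piecewise affine nonexpanding interval maps have zero entropy [2, 4]. Lemma 3 is a variant of Lenstra's gap theorem [5]. In the constructions, counting by an irrational rotation follows the quantum automaton of Ambainis and Watrous [1], and storing a language in a real weight follows Siegelmann and Sontag [7].

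Section 2 recalls the model. Section 3 proves the corrected theorem, and Section 4 contains the counterexamples. Section 5 states what remains open.

## 2 Neural Networks with One Extra Analog Unit

We use the model of [9]. A 1ANN $\mathcal N$ has neurons $1,\dots,s$, real weights $w_{ji}$ and real biases $w_{j0}$. Neuron 1 is analog and the others are binary. A *state* is thus a point
$$\mathbf y=(y_1,\tilde{\mathbf y})\in X=[0,1]\times\{0,1\}^{s-1},$$
with *analog value* $y_1$ and *binary part* $\tilde{\mathbf y}$. The initial state belongs to $\{0,1\}^s$.

In each step, all neurons evaluate their *excitations* $\xi_j=w_{j0}+\sum_{i=1}^s w_{ji}y_i$ in parallel. A binary neuron takes the value $H(\xi_j)$, which is 1 for $\xi_j\ge0$ and 0 otherwise. The analog neuron takes the value $\sigma(\xi_1)=\min(1,\max(0,\xi_1))$. We write
$$\xi_1=wy_1+a(\tilde{\mathbf y}),$$
where $w=w_{11}$ is the *self-loop weight*, and we call the finitely many numbers $a(\tilde{\mathbf y})$ *offsets*.

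Three binary neurons, nxt, inp and out, handle input and output. A *request* is a time instant at which nxt is active. One step after a request, inp is set to the next input bit, and at all other times it is 0. A word is accepted if out is active at the first request made once the whole word has been read. Accordingly, a state is *accepting* if nxt and out are both active. In the *offline* protocol, the time between requests is unrestricted. In the *online* protocol, it is bounded by a constant.

## 3 A Contracting Analog Neuron Cannot Count

The idea is as follows. After reading $0^n$, the network must be able to read ones for at least $n$ steps before it first accepts. For $|w|\le1$, such a long delay forces the computation to land exactly on one of finitely many threshold states. The analog value after $0^n$ can therefore be computed backward from a threshold, as a polynomial in $1/w$. It can also be computed forward from the start, as a polynomial in $w$. The two expansions together leave too few values to represent all the counts.

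**Theorem 1.** *No 1ANN with real weights and $|w|<1$ recognizes $L_\#$, even offline. If all weights are rational, the same holds for $|w|\le1$.*

For $w=0$, only finitely many states are reachable, so the accepted language is regular. Hence we assume $0<|w|\le1$ throughout this section.

For $b\in\{0,1\}$, let $f_b:X\to X$ be one step of $\mathcal N$ when every request is answered by $b$. Thus the new value of inp is $b\,y_{\rm nxt}$. We view $X$ as a disjoint union of $2^{s-1}$ unit segments. Let $D\subset X$ be the finite set of states at which $y_1\in\{0,1\}$, or $\xi_1\in\{0,1\}$, or $\xi_j=0$ for a binary neuron $j$ with $w_{j1}\ne0$.

The set $X\setminus D$ consists of finitely many open intervals, called *cells*. On each cell, the binary part of $f_b$ is constant. A cell is either *saturated*, in which case $f_b$ maps it to a single point of $D$, or *unsaturated*, in which case $f_b$ acts on it by
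$$y_1\longmapsto wy_1+a(\tilde{\mathbf y}). \tag{1}$$
In the next two lemmas, $f$ is either $f_0$ or $f_1$.

**Lemma 1.** *For every union $A$ of cells there is a constant $K$ with the following property. If the first visit of an $f$-orbit to $A\cup D$ is in $A$, then this visit occurs within $K$ steps.*

*Proof.* Assume $A\neq\emptyset$. Let $U_k$ be the set of states whose orbit first visits $A\cup D$ after exactly $k$ steps, and does so in $A$. These sets are pairwise disjoint, with $U_0=A$ and $U_k=f^{-1}(U_{k-1})\setminus(A\cup D)$. By induction, their components are open intervals. Indeed, for $k\ge1$ the components are the nonempty sets $J=C\cap f^{-1}(J')$, where $C$ is an unsaturated cell outside $A$ and $J'$ is a component of $U_{k-1}$. If $J$ has no endpoint in $D$, then $f$ maps $J$ onto $J'$, so $|J|=|J'|/|w|\ge|J'|$.

By disjointness, at most $2|D|$ components of all the $U_k$ together have an endpoint in $D$. These include the components of $U_0$. Let $\delta>0$ be the least of their lengths. By induction on $k$, every component of every $U_k$ has length at least $\delta$. Since $X$ has finite length, only finitely many $U_k$ are nonempty. □

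The next two lemmas are not needed for rational weights.

**Lemma 2.** *As $\mathbf y$ ranges over $X$, the binary parts of $\mathbf y,f(\mathbf y),\dots,f^k(\mathbf y)$ form only $2^{o(k)}$ different sequences.*

*Proof.* Fix $\ell\ge1$. There is a finite set $E\subset X$ such that, on each component of $X\setminus E$, the maps $f,\dots,f^\ell$ have constant binary parts and are affine with slopes in $[-1,1]$. Choose $\eta>0$ so that no interval of length at most $\eta$ contains two points of $E$.

Any such interval splits into at most three pieces, one possibly a point, on which the next $\ell$ binary parts are constant. Moreover, $f^\ell$ maps each piece to an interval of length at most $\eta$. Cover $X$ by $M$ intervals of length at most $\eta$ and iterate. This gives at most $M\cdot3^{\lceil k/\ell\rceil}$ sequences, where $M$ does not depend on $k$. Since $\ell$ was arbitrary, the claim follows. □

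**Lemma 3.** *Let $0<|w|<1$ and let $\Gamma\subset\mathbb R$ be finite. There is $c>0$ such that the following holds for all integers $N\ge2$ and $k\ge c\log N$. If $P,Q$ are polynomials with coefficients in $\Gamma$, $\deg P\le N$, and $w^kP(w)=Q(1/w)$, then $P(w)=0$.*

*Proof.* Choose a basis of the span of $\Gamma$ over the field $\mathbb Q(w)$. The equation holds in each coordinate separately, so we may assume $\Gamma\subset\mathbb Q(w)$. After clearing denominators, $\Gamma\subset\mathbb Z+\mathbb Zw+\dots+\mathbb Zw^r$ for some $r$. For large $c$ we have $k>r$, and hence
$$z:=w^{k-r}P(w)=w^{-r}Q(1/w)\ \in\ w\mathbb Z[w]\cap\mathbb Z[1/w].$$
If $w$ is transcendental, this intersection is $\{0\}$ and we are done.

Let $w$ be algebraic of degree $d$. For large $m$, multiplication by $z$ maps the finitely generated group $\sum_{|i|\le m}\mathbb Zw^i$ into itself: use the first expression for $z$ when $i\le0$, and the second when $i>0$. So $z$ is an algebraic integer.

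Every embedding $\varphi:\mathbb Q(w)\to\mathbb C$ satisfies $|\varphi(z)|=O(N)$. This follows from the first expression if $|\varphi(w)|\le1$, and otherwise from the second, by a geometric series. Also $|z|=O(|w|^k)$. All implied constants depend only on $w$ and $\Gamma$. The norm $\prod_\varphi\varphi(z)$ is therefore an integer of absolute value $O(|w|^kN^{d-1})$, which is less than 1 for large $c$. Thus $z=0$. □

*Proof of Theorem 1.* Suppose that $\mathcal N$ recognizes $L_\#$. Let $\mathbf y^{(t)}$ be its computation on the input $000\dots$. For $n\ge1$, let $t_n\ge n$ be the request at which $0^n$ is decided, and put $\mathbf u_n=\mathbf y^{(t_n)}$. The $f_1$-orbit of $\mathbf u_n$ first reaches an accepting state at the $n$th subsequent request. In particular, this takes at least $n$ steps, and the states $\mathbf u_n$ are pairwise distinct.

*Reading zeros.* The $f_0$-orbit $\mathbf y^{(t)}$ contains infinitely many states, so it never repeats a state. From some time $t^*$ on, it therefore avoids $D$, and hence also the saturated cells. Iterating (1) gives
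$$y_1^{(t)}=P_t(w),\qquad \deg P_t\le t\qquad(t\ge t^*), \tag{2}$$
where each nonzero coefficient of $P_t$ is an offset or $y_1^{(t^*)}$. Apply Lemma 1 to $f_0$ and the cells in which nxt is active, starting the orbit at time $t_n+1\ge t^*$. It shows that $t_{n+1}-t_n$ is bounded, so $t_n=O(n)$.

*Reading ones.* Let $A$ be the union of the saturated cells and the accepting cells. Each state in $A\cup D$ is accepting or reaches the finite set $D$ in at most one step. Hence there is $K'$ such that an $f_1$-orbit starting in $A\cup D$ reaches an accepting state either within $K'$ steps or never.

The $f_1$-orbit of $\mathbf u_n$ visits $A\cup D$ no later than it accepts, so its first visit occurs after $T\ge n-K'$ steps. For large $n$, Lemma 1 shows that this visit is in $D$. Let $\gamma$ be the analog value there. The preceding $T$ steps start in unsaturated cells, so they obey (1), with some offsets $a_1,\dots,a_T$. Solving backward gives
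$$y_1^{(t_n)}=\gamma w^{-T}-\sum_{i=1}^{T}a_iw^{-i}=Q_n(1/w). \tag{3}$$
The coefficients of all the polynomials $P_t$ and $Q_n$ lie in a single finite set $G\ni0$.

*Rational weights.* Here we can take $G\subset\mathbb Q$. Let $M$ be a common denominator of $G$, and write $w=p/q$ in lowest terms. For large $n$, the denominator of $My_1^{(t_n)}$ divides a power of $q$ by (2), and a power of $p$ by (3). So $My_1^{(t_n)}\in\{0,1,\dots,M\}$, contradicting the distinctness of the $\mathbf u_n$.

*Real weights with $|w|<1$.* Take $c$ from Lemma 3 for $\Gamma=G-G$. For large $n$, put $N=t_{2n}$ and $k=\lceil c\log N\rceil=O(\log n)$, so that $t_n-k\ge t^*$. By Lemma 2, the $n+1$ time windows $[t_i-k,t_i]$ with $n\le i\le2n$ show only $n^{o(1)}$ different sequences of binary parts. Hence two windows, with indices $i\ne j$, show the same sequence. Their offsets cancel in (1), so (2) and (3) give
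$$w^k\,(P_{t_i-k}-P_{t_j-k})(w)=y_1^{(t_i)}-y_1^{(t_j)}=(Q_i-Q_j)(1/w).$$
By Lemma 3, this number is 0. The binary parts at times $t_i$ and $t_j$ also agree, so $\mathbf u_i=\mathbf u_j$, a contradiction. □

## 4 A Noncontracting Analog Neuron Can Count

We now show that the condition $|w|<1$ cannot be weakened. For $|w|=1$, the analog unit stores a point on a circle. Each zero rotates it by an irrational angle, and each one rotates it back.

**Theorem 2.** *For $w=1$ and for $w=-1$, there is a 1ANN with 13 neurons and self-loop weight $w$ that recognizes $L_\#$ online.*

*Proof.* First let $w=1$, and put $\theta=\sqrt2-1$. We use the same symbol for a neuron and its value. The network has an analog neuron $y$ and binary neurons $c_0,\dots,c_5,g_1,g_2,p,e,\mathrm{inp},\mathrm{out}$, with $\mathrm{nxt}=c_3$. Initially $c_0=1$ and all other values are 0. With primes denoting values at the next instant, the weights are given by
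$$
\begin{aligned}
y'&=\sigma\bigl(y+\tfrac13(c_1-g_1-g_2)+\tfrac\theta3(c_4-2\,\mathrm{inp})\bigr),\\
c_{(i+1)\bmod 6}'&=H(c_i-1)\qquad(i=0,\dots,5),\\
g_i'&=H(3y+3c_0-3-i)\qquad(i=1,2),\\
p'&=H(p+\mathrm{inp}-1),\\
e'&=H(2e+p+c_4-\mathrm{inp}-2),\\
\mathrm{out}'&=H(2c_2+2p-2e-3y-3).
\end{aligned}
$$
The neurons $c_i$ form a clock: $c_i$ is active exactly in *phase* $i$, that is, at times $t\equiv i\pmod6$. Input bits arrive in phase 4, so $c_4-\mathrm{inp}$ is 1 when a zero is being read and 0 otherwise. Thus $p$ records that a one has been read, and $e$ records that a zero has followed a one. The neuron $g_i$ can be active only in phase 1, and it is active then iff $3y\ge i$ held in phase 0.

Let $\Delta$ be the number of zeros minus the number of ones read so far. We claim that in phase 0, the number $r=3y$ satisfies
$$0\le r<3,\qquad r\equiv\Delta\theta\pmod1. \tag{4}$$
This holds initially. Table 1 follows one clock cycle, with $\{r\}=r-\lfloor r\rfloor$. All its values of $3y$ lie in $[0,3)$, so $\sigma$ acts as the identity, and the last row restores (4).

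**Table 1.** One clock cycle, in which the bit $x$ is read

| phase | $3y$ | binary neurons |
|---|---|---|
| 0 | $r$ | |
| 1 | $r$ | $g_1+g_2=\lfloor r\rfloor$ |
| 2 | $1+\{r\}$ | |
| 3 | $1+\{r\}$ | $\mathrm{nxt}=1$, and out gives the decision |
| 4 | $1+\{r\}$ | $\mathrm{inp}=x$ |
| 5 | $1+\{r\}+(1-2x)\theta$ | |
| $6\equiv0$ | $1+\{r\}+(1-2x)\theta$ | |

In phase 2, the excitation of out is $2(p-e-1)-\{r\}$. So out is active in phase 3 iff $p=1$, $e=0$ and $\{r\}=0$. The first two conditions say that the word read so far has the form $0^n1^m$ with $m\ge1$. By (4) and the irrationality of $\theta$, the third says that $n=m$. The network therefore recognizes $L_\#$, using six steps per symbol.

For $w=-1$, replace the first equation by
$$y'=\sigma\bigl(1-y+\tfrac13(c_1-g_1-g_2)-\tfrac\theta3(c_4-2\,\mathrm{inp})\bigr).$$
By induction, the new analog value equals the old one at even times, and 1 minus the old one at odd times. The analog value affects the binary neurons only in phases 0 and 2, so they behave as before. □

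For $|w|>1$, no other language can replace $L_\#$ in an offline lower bound. The analog unit can scan an infinite table of answers, while each input bit marks the entry to be consulted next.

**Theorem 3.** *For every real $w$ with $|w|>1$ and every $L\subseteq\{0,1\}^*$, some 1ANN with real weights and self-loop weight $w$ recognizes $L$ offline.*

*Proof.* Choose a large even $m$ such that $B=w^m\ge7$. For a word $v$, let $T(v)=4^i$, where $i$ is the integer with binary notation $1v$. By uniqueness of base-4 notation, a sum of at most three values of $T$ determines the multiset of their arguments. Define
$$\theta_b=\sum_{v\in\{0,1\}^*}B^{T(v)-T(vb)}\qquad(b=0,1).$$

The network works in *macrosteps* $j=0,1,\dots$ of $m$ steps each. At the start of macrostep $j$, it stores $z=\sum_{i\ge j}h_iB^{j-i}$ with digits $h_i\in\{0,\dots,5\}$, so that $h_j=\lfloor z\rfloor$. Initially, $h_{T(v)}$ is 4 for $v\in L$ and 2 for $v\notin L$, and all other digits are 0. In addition, the digit belonging to the empty word is increased by 1. Macrostep $j$ does the following.

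- If $h_j\notin\{3,5\}$, it replaces $z$ by $B(z-h_j)$.
- If $h_j\in\{3,5\}$, it makes a request, with out active iff $h_j=5$. On receiving the bit $b$, it replaces $z$ by $B(z-h_j+\theta_b)$.

Adding $\theta_b$ in macrostep $T(u)$ increments the digits at the later positions
$$T(u)+T(vb)-T(v),\qquad v\in\{0,1\}^*. \tag{5}$$
Such a position equals $T(v')$ iff $\{u,vb\}=\{v,v'\}$ as multisets, that is, iff $v=u$ and $v'=ub$.

Moreover, no position occurs twice in (5) as $ub$ ranges over the nonempty prefixes of the input. Indeed, a coincidence gives $\{u,vb,v'\}=\{u',v'b',v\}$ as multisets. Comparing total lengths yields $|u|=|u'|$, hence $ub=u'b'$, and then $v=v'$.

By induction, the digits never exceed 5, and requests occur exactly in the macrosteps $T(u)$ for the prefixes $u$ of the input. At such a request, out is active iff $u\in L$.

To implement this, store $z$ as $y_1=\frac12+\frac{z}{12B}$ and give the analog neuron the bias $(1-w)/2$. Each step without other signals then multiplies $z$ by $w$. A neuron that is active only at time 0 loads the initial value and starts a clock of period $m$.

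At the start of a macrostep, five clocked threshold neurons compare $z$ with $1,\dots,5$. A fixed Boolean circuit then determines $h_j$, makes the request if one is required, and receives $b$. This takes a number of steps independent of $m$, so it fits into a macrostep when $m$ is large. Chains of delay neurons carry the results to the last step of the macrostep. There they add $-h_j/12$ and, if a bit was read, $\theta_b/12$ to the analog excitation. Throughout, $|z|<6B$, so saturation never occurs. □

## 5 Conclusion

With real weights, one analog neuron can recognize $L_\#$ exactly when its self-loop weight satisfies $|w|\ge1$. Thus Theorem 1 of [9] needs the hypothesis $|w|<1$, and under this hypothesis it follows by comparing a forward and a backward expansion of the analog value. The real-weight lower bounds in [10, 11] also fail as stated, since they include the case of $L_\#$. The simulation of deterministic pushdown automata by 2ANNs [9, Theorem 2] is unaffected.

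Our counterexamples rely on the availability of irrational weights. For rational weights, Theorem 1 covers $|w|\le1$, and an integer $w$ allows only finitely many reachable states. We have not determined whether a 1ANN with rational weights and a non-integer $w$ with $|w|>1$ can recognize $L_\#$. A negative answer would restore the separation of rational-weight 1ANNs from 2ANNs claimed in [10]. We also leave open whether, for real weights and $|w|>1$, the language $L_\#$ can be recognized online.
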